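# REMAP: Global Finite-Sum Minimization in Subpolynomially Many Passes by Recursive Minibatch Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Near the optimum, preconditioned variance-reduced methods minimize a sum of $n$ convex functions at a rate independent of the condition number. Far from it, their guarantees deteriorate polynomially. The SketchySVRG method of Frangella, Rathore, Zhao and Udell samples order $\tau\mathfrak q$ components per full gradient, where $\tau$ is the Hessian dissimilarity and $\mathfrak q$ is the quadratic regularity ratio.

This paper introduces REMAP (**Re**cursive **M**inib**a**tch **P**reconditioning). Under the same assumptions, it converges linearly from any starting point using $\mathfrak q^{o(1)}\log(1/\epsilon)$ full gradients and as many subproblems, each on $\tau\mathfrak q^{o(1)}$ components. The bounds do not involve the dimension, and the subproblems may be solved by any method.

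When the components have $M$-Lipschitz Hessians, the objective is $\nu$-strongly convex, and the start is at distance $D$ from the optimum, REMAP reaches the region of fast local convergence in
$$\widetilde{\mathcal O}\big(n+\tau^{5/7}(MD/\nu)^{2/7}\big)$$
oracle queries. The best previous bound has $n^{5/7}$ in place of $\tau^{5/7}$, and the new bound is optimal up to logarithms among zero-respecting methods. The analysis rests on a *dilation inequality* for convex functions, which takes the place of Hessian concentration.

## 1. Introduction

A pass through the data is the expensive step in large-scale convex optimization, and ill-conditioning increases the number of passes. Subsampled preconditioners address this by estimating curvature from a minibatch. The size of the minibatch is governed by the *Hessian dissimilarity*, the smallest $\tau$ such that each component Hessian is at most $\tau$ times the average Hessian at the same point.

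Frangella et al. (2023) prove two theorems of this kind for SketchySVRG, a member of their PROMISE family. The global theorem gives $\mathcal O((n+b_g\bar{\mathfrak q})\log(1/\epsilon))$ queries, where $b_g$ is the batchsize and $\bar{\mathfrak q}$ is a weighted version of the quadratic regularity ratio $\mathfrak q$. For $b_g\le n/2$, the product $b_g\bar{\mathfrak q}$ is at least of order $\tau\mathfrak q$. The local theorem gives $\mathcal O((n+\widetilde{\mathcal O}(\tau))\log(1/\epsilon))$ queries for components with $M$-Lipschitz Hessians, provided the start is within $\mathcal O(\nu/M)$ of the optimum.

The two guarantees are far apart. The ratio $\mathfrak q$ measures how much the Hessian varies between points, and it can be as large as the square of the condition number. It enters because a single matrix has to represent the curvature everywhere.

The sampled components, however, carry curvature information at every point. We therefore use the components themselves as the preconditioner. We show that this reduces the dependence of both the batchsize and the number of passes on $\mathfrak q$ to a subpolynomial factor.

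### 1.1 REMAP

We consider
$$
\underset{w\in\mathbb R^p}{\text{minimize}}\quad F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=f_i(w)+\frac\nu2\|w\|^2,\tag{FSM}
$$
where each $f_i$ is convex and twice continuously differentiable. Suppose $\mu I\preceq\nabla^2F\preceq LI$, and write $\kappa=L/\mu$. In the original coordinates we take $\mu=\nu$. In the coordinates of a PROMISE preconditioner of constant quality, $\kappa=\mathcal O(\mathfrak q)$ (Section 5.1).

REMAP minimizes a minibatch objective that has been corrected by a full gradient. The result is close to the true minimizer, but its gradient can be large, which makes it a poor snapshot for the next correction. REMAP repairs the gradient by solving a more strongly regularized problem centered at that point. It solves this second problem by two recursive calls.

**Contributions.** Let $D\ge\|w_0-w_\star\|$ bound the initial distance to the minimizer.

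1. We show that a minibatch of $\mathcal O(\tau\log^2\kappa)$ components locates the minimizer of a regularized objective to constant relative accuracy, in any dimension (Proposition 1).
2. For each integer $1\le m\le\log_2(8\kappa)$, we reduce (FSM) to $\mathcal O(2^m\log(LD^2/\epsilon))$ full gradients and subproblems on $\mathcal O(\tau\kappa^{8/m}\log^2\kappa)$ components (Theorem 3).
3. For $M$-Lipschitz Hessians and $Q=MD/\nu$, we prove the global query bound $\widetilde{\mathcal O}(n+\tau^{5/7}Q^{2/7})+\mathcal O(n\log\log(1/\epsilon))$. We match its first term with a lower bound (Theorem 5 and Proposition 6).
4. Up to a factor $\kappa^{o(1)}$, we replace $n$ by $\tau$ in the leading terms of the query bounds for generalized self-concordant losses and for cutting-plane methods (Corollary 4).

### 1.2 Roadmap

Section 2 defines the preconditioner and states its guarantee. Section 3 presents the algorithm, and Section 4 compares it with earlier work. Section 5 states the main results and proves the reduction. Appendix A proves the query bounds.

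### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $B(z,r)$ for the closed Euclidean ball. The Bregman divergence of $h$ is
$$V_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$
A *query* returns the value, gradient and Hessian of one component at one point, so a full gradient costs $n$ queries. We enlarge $L$ if necessary so that $\kappa\ge2$. In our bounds, $\widetilde{\mathcal O}$ hides powers of $\log(2n)$, $\log\kappa$ and $\log(2+Q)$.

## 2. Nonlinear minibatch preconditioning

### 2.1 Mathematical formulation

A *regularized objective of level* $\lambda\ge\mu$ is a function
$$J=F+\tfrac\lambda2\|\cdot-c\|^2+\text{constant}.$$
We denote its minimizer by $y_J$, and define the *radius* of a point $z$ by
$$r_J(z)=\|\nabla J(z)\|/\lambda .$$
The radius can be computed from $\nabla F(z)$. By strong convexity,
$$\|z-y_J\|\le r_J(z).\tag{1}$$

Given a snapshot $z$ and a list of indices $S=(i_1,\dots,i_b)$, the *minibatch model* is
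$$
J_{S,z}(w)=\langle\nabla J(z),w-z\rangle+\frac\lambda2\|w-z\|^2+\frac1b\sum_{t=1}^bV_{F_{i_t}}(w,z).\tag{2}
$$
This is the subproblem of DANE (Shamir et al., 2014). Replacing each divergence by its second-order expansion would give a regularized Subsampled Newton step. For $S=[n]$, the model equals $J-J(z)$.

The model is $\lambda$-strongly convex and has gradient $\nabla J(z)$ at $z$. Its minimizer $\hat y$ therefore lies in $B(z,r)$, where $r=r_J(z)$.

A *minibatch solve with accuracy* $\eta$ is any procedure that, given $S$, returns $x\in B(z,r)$ with $\mathbb E\|x-\hat y\|\le\eta r$. It needs access only to the components in $S$. Membership in the ball can always be enforced by projection.

### 2.2 Quality of the preconditioner

For $\eta\in(0,1]$, define
$$b(\eta)=\left\lceil 72\,\tau\,\eta^{-4}\ln^2(6\kappa/\eta^2)\right\rceil .$$

**Proposition 1 (Accuracy of the minibatch model).** *Let $J$ be a regularized objective, let $z\in\mathbb R^p$, and put $r=r_J(z)$. Suppose that $\nabla^2F_i\preceq\tau\nabla^2F$ on $B(z,r)$ for every $i$. If $S$ consists of $b\ge b(\eta)$ independent uniform indices, then*
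$$\mathbb E\|\hat y-y_J\|^2\le\eta^2r^2 .$$

The proof is in Section 5.2. The batchsize involves neither the dimension nor a modulus of continuity of the Hessian.

The proposition holds even when the subsampled Hessian is a poor spectral approximation. For example, take one coordinate $w_T$ for every set $T\subset[n]$ of size $n/2$, and let $f_i(w)=\sum_{T\ni i}h(w_T)$ with $h$ convex and smooth. Then $\tau\le2$. Yet every batch of size at most $n/2$ misses some $T$, and so sees none of the curvature of $h$ in that coordinate.

## 3. Algorithms

A *schedule* is a sequence $2\le\theta_0\le\theta_1\le\cdots$ such that $\theta_0\cdots\theta_{j-1}/\theta_j\to\infty$. The number $\theta_j$ is the factor by which the regularization grows at depth $j$ of the recursion.

### 3.1 The recursive cycle

**Algorithm 1: Cycle$(j,J,z)$**

1. Let $\lambda$ be the level of $J$. Set $\theta=\theta_j$, $\eta=(8\theta)^{-2}$ and $r=r_J(z)$. If $r=0$, return $z$.
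2. If $\lambda\ge8\theta L$, return $z-\nabla J(z)/\lambda$.
3. Draw a list $S$ of $b(\eta)$ independent uniform indices. If $b(\eta)\ge n$, take $S=[n]$ instead.
4. Obtain $x$ from a minibatch solve of $J_{S,z}$ with accuracy $\eta$.
5. Set $J'=J+\frac{(\theta-1)\lambda}{2}\|\cdot-x\|^2$, which has level $\theta\lambda$.
6. Compute $z_1=\text{Cycle}(j+1,J',z)$ and then $z_2=\text{Cycle}(j+1,J',z_1)$.
7. Return $z_2$ if $r_J(z_2)\le r/2$. Otherwise return $z$.

**Explanation of the algorithm.** Proposition 1 places $x$ within about $\eta r$ of $y_J$. Converting this distance directly into a radius would lose a factor of order $\kappa$. Converting it through the minimizer of $J'$ loses only a factor $\theta$. The two recursive calls square the contraction factor of the next level, which pays for that loss.

Full gradients are needed only at the initial point and at the points produced in line 2, because every returned point is one of these. The condition on the schedule makes the recursion finite.

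### 3.2 REMAP

The subroutine Refine$(J,z)$ runs independent copies of Cycle$(0,J,z)$. It returns the first output $z'$ that satisfies $r_J(z')\le r_J(z)/8$.

**Algorithm 2: REMAP$(w_0,\epsilon)$**

1. Set $z=w_0$.
2. For $k=0,\dots,\lceil\log_2\kappa\rceil$, set $\lambda_k=\max\{2^{-k}L,\mu\}$ and
$$z\leftarrow\text{Refine}\big(F+\tfrac{\lambda_k}2\|\cdot-w_0\|^2,\ z\big).$$
3. While $\|\nabla F(z)\|^2>2\mu\epsilon$, set
$$z\leftarrow\text{Refine}\big(F+\tfrac\mu2\|\cdot-z\|^2,\ z\big).$$
4. Return $z$.

**Explanation of the algorithm.** Line 2 follows the regularization path, which keeps every radius below $2D$. Line 3 is an inexact proximal point method. Its stopping rule certifies the accuracy of the output, so randomness affects only the cost.

**Hyperparameters.** REMAP needs $\mu$, $L$ and an upper bound $\tau$, but it does not need $D$. We use the *constant schedule* $\theta_j=(8\kappa)^{1/m}$ for general solvers. For Lipschitz Hessians we use the *growing schedule* $\log_2\theta_j=(25/24)^j$.

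## 4. Related work

**Preconditioned stochastic gradient methods.** Dereziński (2022) proved fast local convergence for a variance-reduced Newton method whose batchsize is of the order of the condition number. Frangella et al. (2023) reduced the batchsize to $\widetilde{\mathcal O}(\tau)$ and gave global rates in terms of $\mathfrak q$. Their accelerated method, SketchyKatyusha, depends on $\sqrt{\mathfrak q}$. Sun et al. (2025) extend the approach to composite problems, with a local radius of the same order.

**Nonlinear preconditioning.** Hendrikx et al. (2020) and Even and Massoulié (2021) analyze models of the form (2) through uniform concentration of Hessians over a bounded domain. Agarwal et al. (2020) use leverage score sampling for generalized linear models whose scalar losses have second derivatives in $[1/c,c]$. They reduce the effective number of examples to $pc^5$, up to logarithms. Their reduction is the closest predecessor of Theorem 3. It requires no incoherence, but it is polynomial in the variation of the curvature.

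**Global second-order methods.** For convex finite sums with Lipschitz Hessians, Tsedenov and Kovalev (2026) obtain $n+n^{6/7}\epsilon^{-2/7}$ queries under averaged assumptions, up to logarithms. Zhang et al. (2026) obtain $n+n^{5/7}\epsilon^{-2/7}$ under the componentwise assumptions used here. Neither bound improves when $\tau\ll n$. We use the latter method as a minibatch solver.

**Relation to REMAP.** Several ingredients of REMAP are borrowed. Adding successively stronger quadratics to make a gradient small is the recursive regularization of Allen-Zhu (2018). The pattern of two recursive calls is the multigrid W-cycle, and recursive preconditioning with subpolynomial overhead is familiar from Spielman and Teng (2004). Marteau-Ferey et al. (2019) globalize Newton's method by following the regularization path. Our one-sample-at-a-time analysis is in the spirit of stability arguments (Shalev-Shwartz et al., 2010). The contributions here are the dilation inequality, Proposition 1, and the reduction built on them.

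| Method | Queries | Starting point |
|---|---|---|
| SketchySVRG, local theorem | $n+\tau$ | $Q=\mathcal O(1)$ |
| SketchySVRG, global theorem | $n+\tau Q^2$ | any |
| SketchyKatyusha | $n+\sqrt{n\tau}\,Q$ | any |
| Tsedenov and Kovalev (2026) | $n+n^{6/7}Q^{2/7}$ | any |
| Zhang et al. (2026) | $n+n^{5/7}Q^{2/7}$ | any |
| **REMAP (Theorem 5)** | $n+\tau^{5/7}Q^{2/7}$ | any |

*Table 1: Bounds for components with $M$-Lipschitz Hessians, with $Q=MD/\nu$ and all logarithms omitted. The global PROMISE rows use the estimate $\mathfrak q=\mathcal O((1+Q)^2)$, valid on a ball of radius $\mathcal O(D)$. The 2026 rows come from restarting the convex bounds.*

## 5. Theory

### 5.1 Assumptions

**Assumption 1 (Smoothness and convexity).** Each $F_i$ is convex and twice continuously differentiable, and $\mu I\preceq\nabla^2F(w)\preceq LI$ for all $w$.

**Assumption 2 (Hessian dissimilarity).** We have $\|w_0-w_\star\|\le D$. Moreover, $\nabla^2F_i(w)\preceq\tau\nabla^2F(w)$ for all $i\in[n]$ and all $w\in\mathcal C=B(w_\star,9D)$.

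One may always take $\tau\le n$. The global theorem of Frangella et al. uses the dissimilarity over all of $\mathbb R^p$, which is at least the dissimilarity over $\mathcal C$.

Assumption 1 also covers their preconditioned setting. Quadratic regularity gives
$$\gamma_\ell\nabla^2F(w_0)\preceq\nabla^2F(w)\preceq\gamma_u\nabla^2F(w_0),\qquad\mathfrak q=\gamma_u/\gamma_\ell,$$
and their preconditioner satisfies $(1-\zeta)P\preceq\nabla^2F(w_0)\preceq(1+\zeta)P$. The change of variables $w\mapsto P^{1/2}w$ preserves convexity and dissimilarity. In the new variables, Assumption 1 holds with
$$\kappa=\frac{1+\zeta}{1-\zeta}\,\mathfrak q .\tag{3}$$

### 5.2 Technical preliminaries

#### 5.2.1 The dilation inequality

A convex function can be much smaller at $x$ than at $y$ even when $V_\phi(x,y)=0$, since it may be affine between the two points. The next lemma controls such a drop by the divergences between dilated copies of the pair.

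**Lemma 2 (Dilation inequality).** *Let $\phi\ge0$ be convex and differentiable, let $\beta\in(0,1)$, and put $U_k(x)=\beta^{-k}\phi(\beta^kx)$. For all $x,y$ and all $N\ge1$,*
$$\beta U_1(y)-\beta U_{N+1}(y)\le\phi(x)+\sum_{k=1}^NV_{U_k}(x,y).$$

*Proof.* Fix $k\ge1$, and let $u\mapsto\langle s,u\rangle-a$ be the tangent to $\phi$ at $\beta^ky$. By convexity,
$$U_j(u)\ge\langle s,u\rangle-\beta^{-j}a\qquad\text{for all }j\text{ and }u.$$
For $j=k$, the right side is the tangent to $U_k$ at $y$. Therefore
$$
\begin{aligned}
U_{k-1}(x)-U_k(x)+V_{U_k}(x,y)&\ge a\beta^{-k}(1-\beta),\\
U_k(y)-U_{k+1}(y)&\le a\beta^{-k-1}(1-\beta).
\end{aligned}
$$
Eliminating $a$ gives
$$\beta\big(U_k(y)-U_{k+1}(y)\big)\le U_{k-1}(x)-U_k(x)+V_{U_k}(x,y).$$
Sum over $k=1,\dots,N$, and use $U_0=\phi$ and $U_N\ge0$. ∎

#### 5.2.2 Accuracy of the minibatch model: Proof of Proposition 1

We show that the optimal value of the model is, on average, nearly as large as its population value. To do so, we replace a population term by samples one at a time. The part of the population term that remains stabilizes each replacement.

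*Proof.* Translate so that $z=0$. Put $g=\nabla J(0)$ and $\mathcal B=B(0,r)$, and define
$$R(x)=\langle g,x\rangle+\tfrac\lambda2\|x\|^2,\qquad\phi_i=V_{F_i}(\cdot,0),\qquad\phi=\frac1n\sum_i\phi_i .$$
Then $J-J(0)=R+\phi$ and $J_{S,0}=R+\frac1b\sum_t\phi_{i_t}$. Every function minimized below is $R$ plus a convex function whose gradient vanishes at $0$. Since $\|g\|=\lambda r$, all their minimizers lie in $\mathcal B$.

Set
$$\delta=\frac{\eta^2}6,\quad\beta=1-\delta,\quad\Lambda=\ln\frac\kappa\delta,\quad N=\Big\lceil\frac\Lambda\delta\Big\rceil,\quad A=\frac{\tau N}{\beta\delta}.$$
Since $\delta\le1/6$, $\Lambda\ge2$ and $\tau\ge1$, we have $1+A\le2\tau\Lambda/\delta^2$. Thus $b\ge b(\eta)$ implies $b\ge(1+A)\Lambda$.

*Step 1: a population surrogate.* Let $U_k$ and $U_{i,k}$ be the dilations of $\phi$ and $\phi_i$, as in Lemma 2. Convexity, $\phi(0)=0$ and smoothness give
$$0\le U_{k+1}(x)\le U_k(x)\le\beta^kL\|x\|^2/2 .$$
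Define the convex function
$$\Phi=\beta^2U_1+\frac{\beta\delta}N\sum_{k=1}^NU_k .$$
It satisfies
$$\phi(\beta^2x)\le\beta^2U_1(x)\le\Phi(x)\le\beta U_1(x).\tag{4}$$

For $x,y\in\mathcal B$, the segment from $\beta^kx$ to $\beta^ky$ lies in $\mathcal B$. Integrating the dissimilarity bound along it gives $V_{U_{i,k}}(x,y)\le\tau V_{U_k}(x,y)$. Hence $\sum_{k=1}^NV_{U_{i,k}}(x,y)\le A\,V_\Phi(x,y)$. Lemma 2, applied to $\phi_i$, now yields
$$\phi_i(x)+A\,V_\Phi(x,y)\ge\psi_i(y):=\beta U_{i,1}(y)-\beta U_{i,N+1}(y),\qquad x,y\in\mathcal B.\tag{5}$$
Since $\beta^NL\le\delta\mu\le\delta\lambda$, inequality (4) also gives
$$\frac1n\sum_i\psi_i(y)\ge\Phi(y)-\frac{\delta\lambda r^2}2,\qquad y\in\mathcal B.\tag{6}$$

*Step 2: replacing the surrogate by samples.* Let $\rho_t=(A/(1+A))^t$ and $a_t=\rho_{t-1}-\rho_t=\rho_t/A$. Define
$$G_t=R+\sum_{s\le t}a_s\phi_{i_s}+\rho_t\Phi,\qquad H_t=G_{t-1}-a_t\Phi=G_t-a_t\phi_{i_t}.$$
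The minimizer $y_t$ of $H_t$ depends only on $i_1,\dots,i_{t-1}$. Because $H_t-\rho_t\Phi$ is convex,
$$H_t(x)\ge H_t(y_t)+\rho_tV_\Phi(x,y_t).$$
Combining this with (5) and $\rho_t=Aa_t$, we obtain
$$\min G_t\ge H_t(y_t)+a_t\psi_{i_t}(y_t).$$
Average over $i_t$, and use (6) together with $H_t+a_t\Phi=G_{t-1}$. This gives
$$\mathbb E\big[\min G_t\mid i_1,\dots,i_{t-1}\big]\ge\min G_{t-1}-a_t\,\delta\lambda r^2/2 .$$
Since $\sum_ta_t\le1$, it follows that
$$\mathbb E\min G_b\ge\min G_0-\delta\lambda r^2/2.\tag{7}$$

*Step 3: the two endpoints.* For $x\in\mathcal B$,
$$R(x)-R(\beta^2x)\ge(1-\beta^2)\langle g,x\rangle\ge-2\delta\lambda r^2 .$$
By (4), therefore, $\min G_0\ge\min(R+\phi)-2\delta\lambda r^2$.

At the other end, $\rho_b\le e^{-b/(1+A)}\le\delta/\kappa$, so $\rho_b\Phi\le\delta\lambda r^2/2$ on $\mathcal B$. Inserting both bounds in (7) gives
$$\mathbb E\min\Big(R+\sum_{t=1}^ba_t\phi_{i_t}\Big)\ge\min(R+\phi)-3\delta\lambda r^2.\tag{8}$$

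*Step 4: equal weights.* The indices are exchangeable, so (8) holds for each cyclic shift of the weights. The average of the $b$ shifted functions is
$$R+\frac{1-\rho_b}b\sum_t\phi_{i_t}\le J_{S,0}.$$
The minimum of an average is at least the average of the minima. Hence
$$\mathbb E\,J_{S,0}(\hat y)\ge\min(R+\phi)-3\delta\lambda r^2 .$$
On the other hand, $y_J$ is deterministic, so $\mathbb E\,J_{S,0}(y_J)=\min(R+\phi)$. Strong convexity gives
$$\frac\lambda2\,\mathbb E\|\hat y-y_J\|^2\le\mathbb E\big[J_{S,0}(y_J)-J_{S,0}(\hat y)\big]\le3\delta\lambda r^2=\frac\lambda2\eta^2r^2 .\qquad∎$$

### 5.3 REMAP: Global convergence

Write $T_\epsilon=\log\kappa+\log(2+\mu D^2/\epsilon)$. For $\epsilon\le\mu D^2$, this is $\mathcal O(\log(LD^2/\epsilon))$.

**Theorem 3 (REMAP convergence).** *Suppose Assumptions 1 and 2 hold. Let $1\le m\le\log_2(8\kappa)$ be an integer, and run REMAP with $\theta_j=(8\kappa)^{1/m}$. Almost surely, it returns a point $w$ with $F(w)-F(w_\star)\le\epsilon$. The expected numbers of full gradients and of minibatch solves are both*
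$$\mathcal O(2^m\,T_\epsilon).$$
*Each solve involves*
$$\mathcal O\big(\tau\,\kappa^{8/m}\log^2\kappa\big)$$
*components, and has level $\lambda\ge\mu$, radius $r\le2D$ and accuracy $\eta\ge(64\kappa)^{-2}$. All hidden constants are absolute.*

The proof is in Section 5.5. By (3), the theorem applies with $\kappa=\mathcal O(\mathfrak q)$ under the hypotheses of the global SketchySVRG theorem, for constant $\zeta$.

For any fixed $\alpha>0$, a constant $m$ gives $\mathcal O_\alpha(T_\epsilon)$ passes with $\mathcal O_\alpha(\tau\mathfrak q^\alpha)$ sampled components per pass. SketchySVRG samples order $\tau\mathfrak q$ per pass. The choice $m=\lceil\sqrt{\log_2\kappa}\rceil$ balances the two costs, and gives
$$2^{\mathcal O(\sqrt{\log\kappa})}\,T_\epsilon\ \text{ passes},\qquad\text{batchsize }\ \tau\,2^{\mathcal O(\sqrt{\log\kappa})}.$$

Theorem 3 counts passes and sampled components. For a generalized linear model, these are the passes over the data matrix and the rows held in memory. It does not count repeated queries to a component inside a solve. The remaining results count every query.

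A function $f$ is *$\sigma$-generalized self-concordant* if $|\nabla^3f(w)[u,u,v]|\le\sigma\|v\|\,u^T\nabla^2f(w)u$ for all $w,u,v$. The logistic loss with data vector $a_i$ satisfies this with $\sigma=\|a_i\|$.

**Corollary 4 (Self-concordant losses and moderate dimension).** *Suppose Assumptions 1 and 2 hold and each $F_i$ is $L$-smooth. With suitable solvers, REMAP finds an $\epsilon$-suboptimal point within the following expected numbers of queries.*

1. *If each $f_i$ is $\sigma$-generalized self-concordant:*
$$2^{\mathcal O(\sqrt{\log\kappa})}\Big(n+\tau(1+\sigma D)^{2/3}\log^3(2+\sigma D)\Big)T_\epsilon .$$
2. *Without further hypotheses, using only values and gradients:*
$$2^{\mathcal O(\sqrt{\log\kappa})}\,(n+\tau p)\,T_\epsilon .$$

The proof is in Appendix A.1. Applied directly to $F$, the same solvers cost $n(1+\sigma D)^{2/3}$ and $np$ queries, up to logarithms. In the first case, the estimate of $\mathfrak q$ that Frangella et al. derive from self-concordance is exponential in $\sigma D$.

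### 5.4 REMAP: Fast convergence with Lipschitz Hessians

With Lipschitz Hessians, a solve becomes cheaper as the regularization grows. The deeper levels can then afford larger batches, and the overhead of the recursion becomes polylogarithmic.

**Theorem 5 (Global second-order complexity).** *Suppose Assumptions 1 and 2 hold with $\mu=\nu$, and each $F_i$ has an $M$-Lipschitz Hessian. Let $Q=MD/\nu$. With the growing schedule and a suitable solver, REMAP finds an $\epsilon$-suboptimal point in*
$$\widetilde{\mathcal O}\big(n+\tau^{5/7}Q^{2/7}\big)\,T_\epsilon$$
*expected queries. If it is run to accuracy $\nu^3/(2M^2)$ and followed by Newton's method, the expected total is*
$$\widetilde{\mathcal O}\big(n+\tau^{5/7}Q^{2/7}\big)+\mathcal O\Big(n\log\log\Big(4+\frac{\nu^3}{M^2\epsilon}\Big)\Big).$$

The proof is in Appendix A.2. The local theorem of Frangella et al. requires
$$\|w_0-w_\star\|_{\nabla^2F(w_\star)}\le\frac{\varepsilon_0\nu^{3/2}}{2M},\qquad\varepsilon_0\le\frac16,$$
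which forces $\|w_0-w_\star\|\le\nu/(12M)$. Theorem 5 keeps the cost nearly linear in $n$ for all
$$D\le\frac{n^{7/2}}{\tau^{5/2}}\cdot\frac\nu M,$$
with $\tau$ measured on the correspondingly larger ball. For $\tau=\sqrt n$, this radius is $n^{9/4}\nu/M$. The bound of Zhang et al. (2026) gives $n\nu/M$.

Running REMAP to accuracy $\varepsilon_0^2\nu^3/(8\kappa M^2)$ places the iterate in the neighborhood required by the local theorem. SketchySVRG can then be used for the final phase.

Call a method *zero-respecting* if it starts at $0$ and makes a coordinate nonzero, in a query or in its output, only after that coordinate has appeared in the support of a returned $\nabla f_i$ or $\nabla^2f_i$. Such a method may choose its indices adaptively and at random. REMAP is zero-respecting whenever its solver is.

**Proposition 6 (Lower bound).** *Let $\tau$ be an integer dividing $n$, let $M,\nu,D>0$, and let $\epsilon<\nu D^2/2$. Consider a zero-respecting method that returns an $\epsilon$-suboptimal point on every instance satisfying the hypotheses of Theorem 5 with $\kappa\le2+Q$. On some such instance it makes*
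$$\Omega\big(n+\tau^{5/7}Q^{2/7}\big)$$
*queries in expectation.*

The proof, in Appendix A.3, adapts the construction of Zhang et al. (2026).

### 5.5 Convergence proof of REMAP

We repeatedly use the following fact. If $y$ minimizes $h$, and $y'$ minimizes $h+\frac s2\|\cdot-x\|^2$ with $s>0$, then
$$\|y'-x\|\le\|y-x\|.\tag{9}$$
To see this, compare the regularized values at $y'$ and $y$, and use $h(y')\ge h(y)$.

#### 5.5.1 Preliminary lemmas

**Lemma 7 (Cycle contraction).** *Fix any schedule. Let $r=r_J(z)$, and suppose $B(z,3r)\subseteq\mathcal C$. The output $z^+$ of Cycle$(j,J,z)$ has the following properties.*

1. *Either $z^+=z$ or $r_J(z^+)\le r/2$.*
2. *$\mathbb E\,r_J(z^+)\le r/(8\theta_j)$.*
3. *Every minibatch solve made during the call has radius at most $r$.*

*Proof.* We use induction from the deepest level upward. The case $r=0$ is immediate. Write $\theta=\theta_j$.

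If the call returns in line 2, then $\nabla J(z^+)=\nabla F(z^+)-\nabla F(z)$ and $\|z^+-z\|=r$. Hence $r_J(z^+)\le Lr/\lambda\le r/(8\theta)$, and all three claims hold.

Otherwise, item 1 follows from line 7. We next check that the induction hypothesis applies to both recursive calls. Since $\|x-z\|\le r$,
$$\|\nabla J'(z)\|\le\lambda r+(\theta-1)\lambda r .$$
Thus $r':=r_{J'}(z)\le r$, and the hypothesis applies to the first call.

By item 1 for that call, either $z_1=z$ or $r_{J'}(z_1)\le r'/2$. In the latter case, (1) gives
$$\|z_1-z\|+3r_{J'}(z_1)\le r'+4r_{J'}(z_1)\le3r' .$$
In both cases $B(z_1,3r_{J'}(z_1))\subseteq\mathcal C$ and $r_{J'}(z_1)\le r$. So the hypothesis applies to the second call, and item 3 follows.

Apply item 2 to each of the two calls, conditionally on the past. Since $\theta_{j+1}\ge\theta$, we obtain
$$\mathbb E\,r_{J'}(z_2)\le(8\theta)^{-2}r=\eta r .$$
Proposition 1 and the accuracy of the solve give
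$$\mathbb E\|x-y_J\|\le2\eta r .$$
This also holds when $S=[n]$, because then $\hat y=y_J$.

By (1) and (9),
$$\|z_2-x\|\le\|z_2-y_{J'}\|+\|y_{J'}-x\|\le r_{J'}(z_2)+\|y_J-x\| .$$
Since $\nabla J(z_2)=\nabla J'(z_2)-(\theta-1)\lambda(z_2-x)$, it follows that
$$r_J(z_2)\le\theta\big(2r_{J'}(z_2)+\|x-y_J\|\big).$$
Therefore $\mathbb E\,r_J(z_2)\le4\theta\eta r=r/(16\theta)$.

Finally, line 7 rejects $z_2$ only when $r<2r_J(z_2)$. Thus $r_J(z^+)\le2r_J(z_2)$ in every case, which proves item 2. ∎

**Lemma 8 (Outer iterations).** *For any schedule, REMAP stops almost surely and returns an $\epsilon$-suboptimal point. It makes $\mathcal O(T_\epsilon)$ calls to Refine. Each call has radius at most $2D$ and, conditionally on the past, runs at most two cycles in expectation.*

*Proof.* Suppose that a call Refine$(J,z)$ satisfies
$$r_J(z)\le2D,\qquad\|z-w_\star\|\le3D.\tag{10}$$
Then Lemma 7 applies. Since $\theta_0\ge2$, Markov's inequality shows that each cycle succeeds with probability at least $1/2$. It remains to verify (10) and to count the calls.

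*Line 2.* Let $J_k$ be the objective at stage $k$, and let $z_k$ be the input point. Initially $r_{J_0}(w_0)=\|\nabla F(w_0)\|/L\le D$, so (10) holds.

Suppose that (10) holds at stage $k$. Then $r_{J_k}(z_{k+1})\le D/4$. By (9), $\|y_{J_k}-w_0\|\le D$. Hence
$$\|z_{k+1}-w_0\|\le\tfrac54D,\qquad\|z_{k+1}-w_\star\|\le\tfrac94D .$$
Since $\lambda_{k+1}\le\lambda_k\le2\lambda_{k+1}$,
$$r_{J_{k+1}}(z_{k+1})\le2r_{J_k}(z_{k+1})+\|z_{k+1}-w_0\|\le\tfrac74D .$$
So (10) holds at the next stage. The last stage has level $\mu$, and its output satisfies $\|\nabla F(z)\|\le\mu(D/4+5D/4)\le2\mu D$.

*Line 3.* Here $r=r_J(z)=\|\nabla F(z)\|/\mu$ and $\|z-w_\star\|\le r$. Thus $r\le2D$ implies (10). The function $J$ is $2\mu$-strongly convex, so $\|y_J-z\|\le r/2$. The output $z'$ of Refine therefore satisfies
$$\frac{\|\nabla F(z')\|}\mu\le r_J(z')+\|z'-z\|\le\frac r8+\Big(\frac r8+\frac r2\Big)=\frac34r .$$
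Hence (10) persists, and the loop ends after $\mathcal O(\log(2+\mu D^2/\epsilon))$ calls. At that point, $F(z)-F(w_\star)\le\|\nabla F(z)\|^2/(2\mu)\le\epsilon$. ∎

#### 5.5.2 REMAP convergence: Proof of Theorem 3

*Proof.* Let $\theta=(8\kappa)^{1/m}$, so that $2\le\theta\le8\kappa$. A call at depth $m+1$ has level at least $\theta^{m+1}\mu=8\theta L$, and so it makes no recursive calls. One cycle therefore uses at most $2^{m+1}$ new full gradients and fewer than $2^{m+1}$ solves. Lemma 8 gives correctness and the expected totals.

Every solve has accuracy $\eta=(8\theta)^{-2}\ge(64\kappa)^{-2}$. Its batchsize is at most
$$b(\eta)=\mathcal O(\tau\theta^8\log^2\kappa)=\mathcal O(\tau\kappa^{8/m}\log^2\kappa).$$
Its radius is at most $2D$ by Lemmas 7 and 8. ∎

## 6. Conclusion

Under bounded Hessian dissimilarity, a finite sum with $n$ components reduces to $\kappa^{o(1)}\log(1/\epsilon)$ passes and as many finite sums with $\tau\kappa^{o(1)}$ components. The reduction is global and dimension-free, and it accepts any solver. For Lipschitz Hessians, it extends the fast local convergence of SketchySVRG to arbitrary starting points, at an additive cost of $\widetilde{\mathcal O}(n+\tau^{5/7}Q^{2/7})$ queries.

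These are complexity results. The constants and the powers of the logarithms are large, and we make no claim about practical performance. The lower bound covers only zero-respecting methods. We do not know whether the factor $2^{\mathcal O(\sqrt{\log\kappa})}$ can be made polylogarithmic for arbitrary solvers.

## Appendix A. Proofs of the query bounds

Forming the model (2) costs $b$ queries, given $\nabla F(z)$. The model is an average of $b$ convex functions, each of which is some $F_i$ plus a known convex quadratic. By strong convexity, a point whose model value is within $\epsilon'$ of the minimum lies within $\sqrt{2\epsilon'/\lambda}$ of $\hat y$.

### A.1 Proof of Corollary 4

We use two known results.

- **Carmon et al. (2020, Corollary 12, with identity data matrix).** Let $h$ be convex, $L'$-smooth and $\sigma$-generalized self-concordant. Suppose the start has optimality gap at most $\epsilon_0$ and lies within $r$ of a minimizer, where $\sigma r\ge1$. An $\epsilon'$-suboptimal point can be found with
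$$\mathcal O\Big((\sigma r)^{2/3}\log\frac{\epsilon_0}{\epsilon'}\,\log^3\frac{L'r^2(1+\sigma r)}{\epsilon'}\Big)$$
linear system solves, and at most the same order of gradient and Hessian evaluations.
- **Center of gravity method (Bubeck, 2015, Theorem 2.1).** Let $h$ be convex and continuous, with $|h|\le C$ on a convex body in $\mathbb R^p$. Then $t$ evaluations of the value and gradient give an optimality gap of at most $2C(1-1/e)^{t/p}$ on that body.

*Proof.* Apply Theorem 3 with $m=\lceil\sqrt{\log_2\kappa}\rceil$, and solve each model to gap $\epsilon'=\lambda\eta^2r^2/2$. Note that $\log(1/\eta)=\mathcal O(\log\kappa)$.

The model is $L'$-smooth with $L'=L+\lambda\le2\kappa\lambda$. Its gap at $z$ is at most $\lambda r^2/2$, and $|J_{S,z}|\le2\kappa\lambda r^2$ on $B(z,r)$.

For item 1, generalized self-concordance is preserved by averaging and by adding a convex quadratic. Apply the first result with constant $\max\{\sigma,1/r\}$, and use $r\le2D$. A solve costs
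$$\mathcal O\big(b(1+\sigma D)^{2/3}\log^4\kappa\,\log^3(2+\sigma D)\big)$$
queries.

For item 2, apply the second result on $B(z,r)$. A solve costs $\mathcal O(bp\log\kappa)$ queries.

In both cases, substitute the batchsize and the numbers of solves and full gradients from Theorem 3. ∎

### A.2 Proof of Theorem 5

We use the following result.

- **Zhang et al. (2026, Section 5).** Let $h$ be an average of $b$ convex functions with $M$-Lipschitz Hessians, and suppose a minimizer lies within $r$ of the start. Their A-TLN method finds an $\epsilon'$-suboptimal point with
$$\mathcal O\big(b+b^{5/7}(Mr^3/\epsilon')^{2/7}\big)$$
queries, up to logarithmic factors.

We need only that the method succeeds with probability at least $1/2$ within such a budget.

*Proof.*

*Cost of one solve.* Take $\epsilon'=\lambda\eta^2r^2/8$, and run A-TLN on the model $\lceil\log_2(4/\eta)\rceil$ times. Keep the output with the smallest model value, and project it onto $B(z,r)$.

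With probability at least $1-\eta/4$, the result is within $\eta r/2$ of $\hat y$. It is always within $2r$. Its expected distance is therefore at most $\eta r$, so this is a valid solve. Its cost is
$$\widetilde{\mathcal O}\Big(b+b^{5/7}\Big(\frac{Mr}{\lambda\eta^2}\Big)^{2/7}\Big).\tag{11}$$

For the growing schedule,
$$\log_2(\theta_0\cdots\theta_{j-1})=24\big((25/24)^j-1\big)=24(\log_2\theta_j-1).$$
A call at depth $j$ thus has level $\lambda\ge\nu(\theta_j/2)^{24}$. It makes a solve only if $\lambda<8\theta_jL$, which requires
$$\theta_j^{23}<2^{27}\kappa.\tag{12}$$
In particular, $\log\theta_j=\mathcal O(\log\kappa)$.

At that depth, $b\le\min\{n,\widetilde{\mathcal O}(\tau\theta_j^8)\}$, $\eta^{-2}=(8\theta_j)^4$ and $r\le2D$. Hence (11) is at most
$$\widetilde{\mathcal O}\big(n+\tau^{5/7}Q^{2/7}\,\theta_j^{(40+8-48)/7}\big)=\widetilde{\mathcal O}\big(n+\tau^{5/7}Q^{2/7}\big).$$

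*Size of one cycle.* By (12), a depth $j$ at which a solve occurs satisfies $(25/24)^j=\mathcal O(\log\kappa)$. Since $(25/24)^{17}>2$, one cycle contains $\mathcal O(\log^{17}\kappa)$ calls. Each call makes one solve or one full gradient, at most. Lemma 8 now proves the first bound.

*Final phase.* At target accuracy $\nu^3/(2M^2)$, we have $T_\epsilon=\mathcal O(\log\kappa+\log(2+Q))$. The stopping rule gives $\|\nabla F(z)\|\le\nu^2/M$.

A Newton step from $z$ has length at most $\|\nabla F(z)\|/\nu$, so
$$\|\nabla F(z^+)\|\le\frac M{2\nu^2}\|\nabla F(z)\|^2 .$$
Thus $u=M\|\nabla F\|/(2\nu^2)$ starts at or below $1/2$, and satisfies $u^+\le u^2$. The optimality gap is at most $2\nu^3u^2/M^2$, and each step costs $n$ queries. This proves the second bound. ∎

### A.3 Proof of Proposition 6

*Proof.* For the term $\Omega(n)$, let $f_i(w)=-n\nu Dw_1$ for one uniformly random index $i$, and let all other $f_i$ vanish. Then $w_\star=De_1$, and the gap at $0$ is $\nu D^2/2$. The method must find the special index, which takes at least $n/2$ queries on average.

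If $Q<48\tau$, then $\tau^{5/7}Q^{2/7}=\mathcal O(n)$ and we are done. Otherwise, put
$$K=\big\lfloor(Q/(48\tau))^{2/7}\big\rfloor\ge1,\qquad a=D/\sqrt K .$$
Define $h$ by $h(0)=h'(0)=0$ and $h''(t)=6\min\{|t|,a\}$. Then $h$ is convex, and $h(t)=|t|^3$ for $|t|\le a$.

Split $[n]$ into $\tau$ equal groups, and choose $C_1,\dots,C_K$ independently and uniformly among them. For $x\in\mathbb R^K$, with the convention $x_0=a$, let
$$f_i(x)=\frac M{48}\sum_{j:\ i\in C_j}h(x_{j-1}-x_j).$$
The objective is then
$$F(x)=\frac M{48\tau}\sum_{j=1}^Kh(x_{j-1}-x_j)+\frac\nu2\|x\|^2 .$$

*The hypotheses hold.* Comparing terms gives $\nabla^2F_i\preceq\tau\nabla^2F$. The difference operator has norm at most $2$, and $h''$ is $6$-Lipschitz and bounded by $6a$. So each Hessian is $M$-Lipschitz, and we may take $\kappa\le2+Q$. Moreover,
$$\tfrac\nu2\|w_\star\|^2\le F(w_\star)\le F(a\mathbf 1)=\tfrac\nu2D^2,$$
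so $\|w_\star\|\le D$.

*The last coordinate is needed.* If $x_K=0$, Jensen's inequality gives
$$F(x)\ge\frac M{48\tau}Kh(a/K)=\frac{MD^3}{48\tau K^{7/2}}\ge\nu D^2 .$$
Such a point is not $\epsilon$-suboptimal.

*Each coordinate is expensive.* At a point supported on the first $t$ coordinates, the terms with $j\ge t+2$ vanish together with their first two derivatives. Coordinates are therefore revealed in order. When coordinate $t$ is first revealed, the history is independent of $C_{t+1}$.

To reveal coordinate $t+1$, the method must query a member of $C_{t+1}$. Until it does so, the answers it receives do not depend on which unqueried group this is. Each coordinate thus costs at least $\tau/2$ queries in expectation.

The total is at least $K\tau/2=\Omega(\tau^{5/7}Q^{2/7})$ on average over the choice of groups, and hence for some fixed choice. ∎
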